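# Radial Surrogates for Setting Path-Based Big-M Coefficients Within a Constant Factor in Transmission Expansion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** New generators and large loads often join a grid at buses that no existing line reaches. In transmission expansion planning (TEP), the tightest path-based bound on the angle difference between two such buses is the weight of their longest shortest-path connection (LSPC). This bound is easy to compute when the new buses form expansion trees, but it includes the longest path problem when they form meshes. We show that the two cases produce the same bounds up to a universal constant. In every connected expansion network, the candidate lines can be replaced by radial trees, with auxiliary buses, so that shortest-path distances overestimate all LSPC bounds by a factor of at most 57. The factor is 18 with one existing grid and 13 with no existing lines, and it cannot be less than 2. In particular, the longest-path metric of every connected graph with nonnegative weights is within a factor of 13 of a tree metric. The construction solves linearly many longest path and cycle problems, which remain NP-hard. In contrast, deriving the bounds by the triangle inequality, from bus pairs chosen independently of the weights, requires superlinearly many exact values for any constant factor.

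## 1 Introduction

Transmission expansion planning (TEP) selects the lines to be added to a power system. Its usual mixed-integer formulation needs a big-M coefficient for each candidate line, namely a bound on the voltage-angle difference between its ends. Path-based valid inequalities need such bounds for non-adjacent buses as well [1].

When existing lines join two buses, a shortest path gives the bound. Otherwise, the bound depends on which lines might be built, and the classical remedy is to solve a longest path problem (LPP) for the pair [2]. Jabbari-Marand and Escobedo [3] avoid the LPP when the new buses form *expansion trees* attached to a connected grid. Their longest shortest-path connection (LSPC) algorithm treats the roots of the trees in Phase I and reaches the other buses by the triangle inequality in Phase II. Meshed subnetworks of new buses lie outside its scope.

This paper asks whether meshes produce essentially different bounds. Given an arbitrary expansion network, is there a radial one whose bounds are nearly the same for all bus pairs at once? For shortest-path distances the answer is no, since a tree must distort a cycle on $n$ vertices by a factor of $\Omega(n)$ [4]. For LSPC bounds, we prove that a constant factor always suffices. The radial network keeps the existing lines and is built from linearly many longest path and cycle computations. We also show that Phase II cannot achieve this from linearly many bus pairs chosen independently of the weights.

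Section 2 gives the model and reviews earlier work. Section 3 explains why the heaviest cycle sets the scale of the error. Section 4 presents the algorithm and its guarantees, and Section 5 concludes.

## 2 Modeling framework and background

Throughout, the expansion network is connected and any subset of the candidate lines may be built. Parallel lines and zero weights are allowed. Paths and cycles are simple, and two parallel edges form a cycle.

### 2.1 Notation overview

**Sets**

| Symbol | Meaning |
|---|---|
| $\mathcal B$ | Buses |
| $\Omega^0,\ \Omega^1$ | Existing lines and candidate lines |
| $G,\ G^0$ | Expansion network $(\mathcal B,\Omega^0\cup\Omega^1)$ and initial network $(\mathcal B,\Omega^0)$ |
| Island | A component of $G^0$, possibly a single new bus |
| $H$ | Multigraph obtained from $G$ by contracting each island and deleting loops |

**Parameters**

| Symbol | Meaning |
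|---|---|
| $k$ | Number of islands |
| $w_{ij}\ge 0$ | Weight of a line: its capacity times its reactance |
| $\gamma$ | Total weight of all lines |
| $d^0$ | Shortest-path distance in $G^0$ |
| $d_Y$ | Shortest-path distance in $(\mathcal B,\Omega^0\cup Y)$ for a plan $Y\subseteq\Omega^1$ |

### 2.2 Angle-difference bounds in the disjunctive formulation

A candidate line with flow $f_{ij}$, capacity $\overline f_{ij}$, reactance $x_{ij}$ and binary build decision $y_{ij}$ is modeled by

$$|f_{ij}|\le \overline f_{ij}\,y_{ij},\qquad |x_{ij}f_{ij}-(\theta_i-\theta_j)|\le\overline\theta_{ij}(1-y_{ij}).$$

Every line in service satisfies $|\theta_i-\theta_j|\le w_{ij}$. This leads to the following choice of $\overline\theta_{ij}$.

**Definition 1.** The *LSPC bound* of buses $i$ and $j$ is

$$L(i,j)=\max\{d_Y(i,j):Y\subseteq\Omega^1,\ d_Y(i,j)<\infty\}.$$

These bounds are simultaneously valid. Given a feasible solution, join its components in a tree by unbuilt lines, and shift the angles of each component so that these lines have zero angle difference. Then $|\theta_i-\theta_j|\le L(i,j)$ for all pairs.

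No smaller bound holds for all injections. Indeed, for a maximizing plan $Y$, the angles $\theta_a=d_Y(a,j)$ on the component of $j$ respect all capacities.

**Definition 2.** The *port* of an edge of $H$ at an island is the end bus of that line in the island. A path or cycle of $H$ that passes through an island pays a *crossing cost* there, equal to the $d^0$-distance between the two ports it uses. Its weight $w(\cdot)$ is the sum of its line weights and crossing costs. A path pays nothing at its two ends.

A *connection* between buses $i$ and $j$ of different islands is a path $P$ of $H$ between those islands. Its weight is $w(P)$ plus the $d^0$-distances from $i$ and $j$ to the end ports of $P$.

**Lemma 1.** *Within an island, $L=d^0$. Between islands, $L(i,j)$ is the largest weight of a connection. Moreover, $L$ satisfies the triangle inequality.*

*Proof.* A plan connecting $i$ and $j$ contains a path $P$ of $H$ between their islands, which is trivial if the islands coincide. Deleting the other candidate lines cannot decrease the distance. The lines of $P$ are then bridges, which gives the first two claims.

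Extending $P$ to a spanning tree of $H$ does not change this distance. Thus $L$ is the pointwise maximum of $d_Y$ over the spanning trees $Y$ of $H$, and each $d_Y$ satisfies the triangle inequality. ∎

### 2.3 Review of related approaches

Tsamasphyrou et al. [5] use the bound $\gamma$. Binato et al. [2] use shortest or longest paths, and Skolfield et al. [1] extend these to non-adjacent buses. For transmission switching, Fattahi et al. [6] show that the tightest demand-dependent coefficients are hard to approximate. We consider only the demand-independent bounds $L$.

When $\Omega^0=\emptyset$, $L$ is the longest-path or *detour* metric [7]. The closest structural result we know is due to Bondy and Locke [8], who build on an argument of Dirac [9]. They prove that a 3-connected graph with a path of length $\ell$ has a cycle of length at least $2\ell/5$. It follows that all detour distances in an unweighted 3-connected graph agree within a factor of 5. This fails for 2-connected graphs (Example 2), and we know of no earlier constant-factor tree approximation for general detour metrics.

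Our tree is built from the level sets of the distance from a root. This device comes from Gromov [10] and from layering trees [11]; see [12] for its relation to bottleneck paths. Those guarantees assume a hyperbolic metric and have an error that grows logarithmically with its size.

## 3 Importance of the heaviest cycle

**Definition 3.** A *radial surrogate* is a network $G^\star$ consisting of $G^0$, auxiliary buses and added lines of nonnegative weight, such that contracting the islands yields a tree. It has *factor* $\kappa$ if its shortest-path distance $d^\star$ satisfies $L\le d^\star\le\kappa L$ on $\mathcal B\times\mathcal B$.

Two examples without existing lines show what can be expected.

**Example 1.** Consider a cycle on buses $1,2,3,4$ with $w_{12}=w_{34}=0$ and $w_{23}=w_{41}=1$. Then $L(1,2)=L(3,4)=2$, and the other four bounds equal 1. Every tree distance satisfies

$$d^\star(1,2)+d^\star(3,4)\le\max\{d^\star(1,3)+d^\star(2,4),\ d^\star(1,4)+d^\star(2,3)\}.$$

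If $d^\star\ge L$, one of the four distances on the right is at least 2. Hence no factor below 2 is possible.

**Example 2.** A *ladder* has rails $a_1\cdots a_n$ and $b_1\cdots b_n$, and a rung $a_sb_s$ in each column $s$. Give the rungs weight 1 and the rails weight 0. Every cycle has weight 2, but a zigzag path shows that $L(a_s,a_t)\ge|t-s|$. The bounds therefore range from a constant to order $n$, although the network is 2-connected.

We work with the *blocks* of $H$, which are its bridges and its maximal 2-connected subgraphs. A bundle of parallel edges counts as 2-connected. For a block $B$, define:

- $D(u,v)$, the largest weight of a $u$–$v$ path in $B$;
- $c$, the largest weight of a cycle in $B$;
- $\delta$, the largest $d^0$-distance between two ports of $B$ in the same island.

For a bridge, $c=\delta=0$. In any other block, every two edges lie on a common cycle, so $\delta\le c$.

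The next lemma controls crossing costs when paths are recombined.

**Lemma 2.** *Let the edge set of a path or cycle $W$ be the symmetric difference of paths and cycles $Z_1,\dots,Z_p$. Then $w(W)\le\sum_t w(Z_t)+\sigma$, where $\sigma$ is the total crossing cost of $W$ at vertices where some $Z_t$ ends.*

*Proof.* Each edge of $W$ belongs to some $Z_t$. Suppose $W$ passes through a vertex $x$ at which no $Z_t$ ends. Form a multigraph whose nodes are the edges at $x$, with one link for the pair used by each $Z_t$ through $x$. Its only nodes of odd degree are the two edges of $W$, so a chain of links joins them. The triangle inequality for $d^0$ bounds the crossing cost of $W$ at $x$ by the sum of those of the $Z_t$. ∎

Join a vertex $z$ to a heaviest $a$–$b$ path by a possibly trivial path. Lemma 2 then gives

$$D(a,b)\le D(a,z)+D(z,b)+\delta. \tag{1}$$

All connections between buses $i$ and $j$ traverse the same blocks $B_1,\dots,B_m$, entering $B_t$ at an island $u_{t-1}$ and leaving it at an island $u_t$. We call this sequence the *route*. Write $c_t$ and $\delta_t$ for the parameters of $B_t$, and let $D_t=D(u_{t-1},u_t)$. Paths in different blocks can be chosen independently, so $L(i,j)\ge\sum_tD_t$.

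**Lemma 3.** *Along every route, $L(i,j)\ge\frac14\sum_t c_t$. If each $B_t$ has only one port in $u_{t-1}$ and only one in $u_t$, then $L(i,j)\ge\frac12\sum_t c_t$.*

*Proof.* In each non-bridge block $B_t$, take a heaviest cycle $C_t$. Menger's theorem gives two disjoint, possibly trivial, paths from $\{u_{t-1},u_t\}$ to $C_t$. Completing them by either arc of $C_t$ gives two $u_{t-1}$–$u_t$ paths whose symmetric difference is $C_t$. Choose one uniformly at random, independently for each block.

Let $\sigma_t$ and $\sigma_t'$ be the crossing costs of $C_t$ at $u_{t-1}$ and $u_t$, taken as zero when undefined. By Lemma 2, the chosen path has expected weight at least $(c_t-\sigma_t-\sigma'_t)/2$.

If $u_t$ lies on $C_t$, the two paths end at its two ports on $C_t$. By the triangle inequality, the expected distance that the connection travels inside $u_t$ is at least $\sigma'_t/2$. It is likewise at least $\sigma_{t+1}/2$, and hence at least $(\sigma'_t+\sigma_{t+1})/4$. Therefore

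$$L(i,j)\ge\sum_t\Big(\frac{c_t}{2}-\frac{\sigma_t+\sigma'_t}{4}\Big).$$

Finally, $\sigma_t+\sigma_t'\le c_t$, and both terms vanish under the additional hypothesis. ∎

An additive error of $O(c)$ per block therefore costs only a constant factor. The following proposition shows that well-connected parts of a block are small on this scale.

**Proposition 1.** *If vertices $a\ne b$ of a block are joined by three internally disjoint paths, then $D(a,b)\le\frac72c$.*

*Proof.* See Appendix A. ∎

## 4 The radial surrogate algorithm

The algorithm has two stages. The first builds a tree for each block, and the second attaches these trees to the islands.

### 4.1 Stage I: A tree for one block

Fix a block $B$ and any root $r\in V(B)$. Define

$$h(x)=D(r,x),\qquad \beta(u,v)=\max_{Q}\ \min_{x\in Q}h(x),\qquad T(u,v)=h(u)+h(v)-2\beta(u,v),$$

where $Q$ ranges over the $u$–$v$ paths of $B$.

**Definition 4.** For $x\in V(B)$, let $N_x$ be the component containing $x$ of the subgraph induced by $\{z:h(z)\ge h(x)\}$. Its *level* is $h(x)$. These sets are nested or disjoint, and $N_r=V(B)$. The *level tree* has the distinct sets as nodes. Each set other than $V(B)$ is joined to the smallest set properly containing it, by an edge whose weight is the difference of their levels.

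The smallest set containing both $N_u$ and $N_v$ has level $\beta(u,v)$. Hence $T(u,v)$ is the distance between $N_u$ and $N_v$ in the level tree. We first show that it cannot greatly exceed $D(u,v)$.

**Lemma 4.** *For distinct $u,v\in V(B)$, $T(u,v)\le D(u,v)+c/2+2\delta$.*

*Proof.* Write $\beta=\beta(u,v)$. If $h(u)=\beta$, then $T(u,v)=h(v)-h(u)$, and (1) suffices. By symmetry, assume $h(u),h(v)>\beta$.

Let $P$ be a heaviest $r$–$u$ path. Its *head* consists of the vertices $z$ with $w(P[r,z])\le\beta$, and its *tail* $A$ consists of the rest. Let $x$ be the last vertex of the head, and let $S=P[x,u]$. Define $P',A',x',S'$ in the same way for $v$. Splitting a path loses at most one crossing cost, so

$$w(S)+w(S')\ge T(u,v)-2\delta. \tag{2}$$

All vertices of $A\cup A'$ have $h>\beta$. By the definition of $\beta$, the tails are disjoint and no edge joins them. In particular, $x,x'\notin A\cup A'$.

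The head of $P$ meets every $u$–$v$ path. To see this, suppose a $u$–$v$ path $Q$ avoids it. From any $z\in Q$, follow $Q$ toward $u$ until the first vertex $y\in A$. Then $P[r,y]\cup Q[y,z]$ is a path of weight greater than $\beta$. Thus $h>\beta$ throughout $Q$, a contradiction. The same holds for the head of $P'$.

Let $Y$ and $Y'$ be the components of $B-(A\cup A')$ containing $x$ and $x'$.

**Case 1: $Y=Y'$.** Join $S$ to $S'$ inside $Y$ and apply (2).

**Case 2: $Y\ne Y'$.** Suppose $Y$ has no neighbor in $A'$. The head of $P$ avoids $A$ and ends in $Y$, so it lies in $Y$. In particular, $r\in Y$. The head of $P'$ runs from $r$ into $Y'$ and avoids $A'$, so $Y'$ has a neighbor in $A$. Then $A\cup Y'\cup A'$ contains a $u$–$v$ path avoiding the head of $P$, which is impossible.

Hence there is a path $Z$ from $x$ through $Y$ to some $y'\in A'$. By symmetry, there is a path $Z'$ from $x'$ through $Y'$ to some $y\in A$. Form two $u$–$v$ paths and a cycle:

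$$P_1=S\cup Z\cup S'[y',v],\qquad P_2=S'\cup Z'\cup S[y,u],$$
$$C=S[x,y]\cup Z'\cup S'[x',y']\cup Z.$$

Every edge and crossing of $S$ is paid for once by $P_1$, and once more by $P_2$ and $C$ together. At $y$, this uses the triangle inequality through the port of $Z'$. The symmetric statement holds for $S'$. Therefore

$$2D(u,v)+c\ge w(P_1)+w(P_2)+w(C)\ge 2w(S)+2w(S'),$$

and (2) completes the proof. ∎

The reverse inequality uses Tutte's decomposition [13], which is computable in linear time [14]. Every simple 2-connected graph on at least three vertices has a tree-decomposition in which adjacent bags share exactly two vertices and every torso is 3-connected or a cycle. The *torso* of a bag is its induced subgraph, with an edge added on each pair shared with an adjacent bag.

Apply this to the simple graph underlying $B$. Each bag $X$ has at least three vertices, and there are fewer bags than vertices. By 2-connectivity:

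- Every component $K$ of $B-X$ has exactly two neighbors, and they form a shared pair. Every shared pair of $X$ arises in this way.
- The two neighbors of $K$ are joined by a path avoiding $K$. It is obtained by linking a third vertex of $X$ to both.

**Lemma 5.** *If $a$ and $b$ lie in one bag $X$, then $D(a,b)\le\frac72c$.*

*Proof.* Assume $a\ne b$. Each added edge of the torso can be replaced by a path through a component of $B-X$, and different edges use different components. If the torso is 3-connected, Proposition 1 therefore applies.

If the torso is a cycle, any $a$–$b$ path $P$ in $B$ projects onto one of its two $a$–$b$ arcs. The other arc yields a path internally disjoint from $P$. Thus $P$ lies on a cycle, and $w(P)\le c$. ∎

**Lemma 6.** *Let $K$ be a component of $B-X$ for a bag $X$, and let $u\in K$ and $z\notin K$. Let $s$ and $q$ be neighbors of $K$, possibly equal. Every $u$–$s$ path $P$ with $P-s\subseteq K$ satisfies*

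$$w(P)+D(z,q)\le D(z,u)+c.$$

*Proof.* Let $R$ be a heaviest $z$–$q$ path, and let $\bar q$ be the neighbor of $K$ other than $q$. We find a $z$–$u$ path of weight at least $w(P)+w(R)-c$.

**Case 1: $R$ avoids $K$.** If $s=q$, take $R\cup P$. Otherwise, take a path $Z$ from $q$ through $K$, stopping at its first vertex $y$ on $P-s$. The path $Z\cup P[y,s]$ can be closed into a cycle outside $K$, so its weight is at most $c$. By Lemma 2, $P[u,y]\cup Z$ has weight at least $w(P)-c$. Append this path to $R$.

**Case 2: $R$ meets $K$.** Then $R$ runs outside $K$ to $\bar q$, and through $K$ to $q$. Choose a $q$–$z$ path avoiding $K$ that also avoids $\bar q$ unless $z=\bar q$. When $z\ne\bar q$, any $q$–$z$ path in the connected graph $B-\bar q$ will do. Stop this path at its first vertex $y$ on $R[z,\bar q]$, and call the result $Z$. Then $C=R[y,q]\cup Z$ is a cycle.

If $s=q$, Lemma 2 shows that $R[z,y]\cup Z$ has weight at least $w(R)-c$. Append $P$ to it.

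If $s=\bar q$, the cycle $C$ contains $R[\bar q,q]$ and the crossing of $R$ at $\bar q$, if there is one. Hence $R[z,\bar q]$ has weight at least $w(R)-c$. Append $P$ to it. ∎

**Theorem 1.** *For every block $B$, every root, and all distinct $u,v\in V(B)$,*

$$T(u,v)-\tfrac12c-2\delta\ \le\ D(u,v)\ \le\ T(u,v)+\tfrac{11}2c+2\delta.$$

*Proof.* The first inequality is Lemma 4. If $B$ has two vertices, then $T=D$. Otherwise, choose nodes of the decomposition tree whose bags contain $u$, $v$ and $r$, and let $X$ be the bag at their median. It meets every path between any two of these vertices.

Let $P$ be a heaviest $u$–$v$ path, and let $s$ and $s'$ be its first and last vertices in $X$. Let $Q$ be a $u$–$v$ path attaining $\beta(u,v)$, and let $q$ be its first vertex in $X$. Then

$$w(P[u,s])\le h(u)-h(q)+c\le h(u)-\beta(u,v)+c.$$

If $u\in X$, this holds because $s=q=u$. Otherwise, it follows from Lemma 6 with $z=r$. Symmetrically, $w(P[s',v])\le h(v)-\beta(u,v)+c$.

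Lemma 5 gives $w(P[s,s'])\le\frac72c$, and the crossings at $s$ and $s'$ cost at most $2\delta$ together. Summing these bounds proves the second inequality. ∎

The error does not depend on how many two-vertex cuts separate $u$ from $v$. In Example 2, it stays constant while $D$ grows linearly.

### 4.2 Stage II: Integration of the trees

**Algorithm 1: Radial surrogate**

*Input:* $G$, $G^0$ and the line weights. *Output:* $G^\star$ and the bounds $\overline\theta_{ij}=d^\star(i,j)$.

1. Set $G^\star=G^0$, and perform steps 2–4 for every block $B$ of $H$.
2. Choose a root and compute $h$, $c$ and $\delta$.
3. Add the level tree of $B$ to $G^\star$, with its nodes as auxiliary buses.
4. For each island $x\in V(B)$, choose a port $p_x$ of $B$ in $x$ as its *anchor*. Join $p_x$ to $N_x$ by a line of weight $\frac{11}4c+2\delta$.

**Theorem 2.** *For every connected expansion network with nonnegative weights, Algorithm 1 returns a radial surrogate such that, for all buses $i$ and $j$,*

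$$L(i,j)\ \le\ d^\star(i,j)\ \le\ L(i,j)+\sum_t(6c_t+8\delta_t)\ \le\ 57\,L(i,j),$$

*where the sum is over the route. If $\Omega^0=\emptyset$, then $G^\star$ is a tree and the factor is 13.*

*Proof.* The blocks and cut vertices of $H$ form a tree, and each block is replaced by a tree. Hence $G^\star$ is a radial surrogate.

The distance between two anchors $p_u,p_v$ of one block is $T(u,v)+\frac{11}2c+4\delta$. Lemma 1 and Theorem 1 give

$$L(p_u,p_v)\le D(u,v)+2\delta\le d^\star(p_u,p_v)\le D(u,v)+6c+6\delta. \tag{3}$$

A shortest $i$–$j$ path in $G^\star$ crosses the tree of each $B_t$ between its anchors in $u_{t-1}$ and $u_t$. Its other segments lie inside islands. Let $I$ be their total length.

By (3) and Lemma 1, every segment is at least as long as the value of $L$ between its ends. The triangle inequality for $L$ gives $L(i,j)\le d^\star(i,j)$.

Next, concatenate heaviest paths of the blocks. Each end port in $B_t$ is within $\delta_t$ of the corresponding anchor, so

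$$L(i,j)\ge I+\sum_t(D_t-2\delta_t). \tag{4}$$

By (3), $d^\star(i,j)\le I+\sum_t(D_t+6c_t+6\delta_t)$. Together with (4), this proves the additive bound.

Since $\delta_t\le c_t$, Lemma 3 bounds the error by $14\cdot4\,L(i,j)$. If $\Omega^0=\emptyset$, every $\delta_t$ is zero, and the second part of Lemma 3 bounds it by $6\cdot2\,L(i,j)$. ∎

The constant also improves in the meshed setting described in [3].

**Corollary 1.** *Suppose that all islands but one, the existing grid, are single buses. Then there is a radial surrogate of factor 18. It consists of the grid and expansion trees, each attached by one tie line.*

*Proof.* Treat the grid as a single bus, and apply Theorem 2 to the resulting network, which has no existing lines. This gives a tree with distance $d'\le13L$. For each block containing the grid, reattach its tree at an anchor in the grid. Lengthen each of its step 4 lines by $\delta/2$, where $\delta$ is computed in the original network.

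A connection between two anchors of a block visits the grid at most once and travels at most $\delta$ there. Thus $d^\star\ge L$ between anchors of a block, and hence for all pairs as before. Moreover, $d^\star(i,j)=d'(i,j)+I+\sum_t\delta_t$.

Suppose the grid is not among $u_0,\dots,u_m$. Then $I=0$, and Lemma 3 gives $\sum_t\delta_t\le\sum_tc_t\le2L(i,j)$.

Suppose instead that the grid is $u_t$. A connection can enter it at any port of $B_t$ and leave at any port of $B_{t+1}$, with $i$ or $j$ replacing the ports of a missing block. Hence $I\le L(i,j)$. By the triangle inequality, $\delta_t$ and $\delta_{t+1}$ are each at most $2L(i,j)$, and all other values of $\delta$ on the route vanish. The factor is therefore at most $13+1+4$. ∎

**Proposition 2.** *Algorithm 1 solves $k-1$ heaviest path problems, with one source per block, and at most $k-1$ heaviest cycle problems. Its other work is polynomial. All inequalities $|\theta_i-\theta_j|\le d^\star(i,j)$ can be imposed on the TEP formulation with $O(k)$ new variables and constraints.*

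*Proof.* The counts follow from $\sum_B(|V(B)|-1)=k-1$, which also shows that $O(k)$ buses and lines are added. The other work consists of finding blocks, components and shortest paths.

Give each auxiliary bus an angle, and impose $|\theta_a-\theta_b|\le w_{ab}$ on each added line. Together with the limits on existing lines, these constraints imply all the stated inequalities. Conversely, angles satisfying those inequalities extend to the auxiliary buses by $\theta_a=\min_{i\in\mathcal B}\{\theta_i+d^\star(i,a)\}$. ∎

Some NP-hard computation is unavoidable, since approximating the longest path within any constant factor is NP-hard [15].

### 4.3 Comparison with LSPC Phase II

Phase II of [3] only adds known bounds, whereas the formula for $T$ also subtracts them. This affects how many exact values are needed.

**Definition 5.** A *seed set* is a set of bus pairs for which $L$ is computed exactly. A *chain* is a sequence of buses in which consecutive buses form a seed or share an island. Its weight is the sum of the corresponding values of $L$.

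Iterating Phase II assigns to each pair the least weight of a chain joining it, or $\gamma$ if that is smaller. A seed set is *$\kappa$-accurate* if these bounds are at most $\kappa L$ for all pairs and all choices of nonnegative line weights.

Let $\lambda(t,n)$ be the inverse-Ackermann hierarchy of Alon and Schieber [16]. For example, $\lambda(2,n)=\Theta(\log n)$ and $\lambda(4,n)=\Theta(\log^*n)$. For each fixed $t$, it tends to infinity with $n$.

**Proposition 3.**

1. *For each fixed $t\ge2$, every connected expansion network has an $O(t)$-accurate seed set of size $O(k\,\lambda(t,k))$. It can be found from the topology in polynomial time.*
2. *For each fixed integer $\kappa\ge1$, every $\kappa$-accurate seed set for the ladder with $n$ columns and no existing lines has size $\Omega(n\,\lambda(2\kappa,n))$.*

*Proof.* See Appendix B. ∎

Thus $O(k\log k)$ seeds give Phase II a constant factor, but $O(k)$ seeds chosen from the topology do not. The $O(k)$ subproblems of Algorithm 1 are also chosen from the topology alone.

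## 5 Conclusion

Up to a universal constant, the tightest path-based bounds of any connected expansion network are shortest-path distances in one radial surrogate. With a single existing grid, expansion trees represent arbitrary meshed subnetworks within a factor of 18. Without existing lines, the best possible factor lies between 2 and 13, and its exact value remains open. These are worst-case guarantees on the coefficients, and their effect on solution times has not been tested.

## Data availability

No data were generated or analyzed in this work.

## Appendix A

We adapt the two-vine method of Bondy and Locke [8]. Our constant is weaker than theirs, but the argument accommodates crossing costs.

**Proposition 1 (Restated).** *If vertices $a\ne b$ of a block are joined by three internally disjoint paths, then $D(a,b)\le\frac72c$.*

*Proof.* Let $P=v_0v_1\cdots v_\ell$ be an $a$–$b$ path. If $\ell=1$, it lies on a cycle, so assume $\ell\ge2$.

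**Ears.** Direct the three given paths from $a$ to $b$, and cut them at their vertices on $P$. Call a piece from $v_l$ to $v_m$ with $m\ge l+2$ an *ear*. It *covers* the vertices $v_p$ with $l<p<m$. The ears are internally disjoint.

An inner vertex of $P$ lies on at most one of the three paths. It therefore starts at most one ear, ends at most one ear, and is covered by at least two ears. Keep an inclusion-minimal family of ears that covers every inner vertex at least twice.

The incidence matrix of inner vertices and ears is an interval matrix, so it is totally unimodular. By the Ghouila-Houri criterion [17, Theorem 19.3], the ears can be colored red and blue so that the two color counts at each vertex differ by at most one. Each color then covers all inner vertices, and it does so minimally because the whole family is minimal.

The ears $E_1,\dots,E_g$ of one color can consequently be ordered so that their end indices satisfy

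$$l_1=0,\qquad m_g=\ell,\qquad l_t<l_{t+1}<m_t<m_{t+1},\qquad m_t\le l_{t+2}.$$

The subpaths of $P$ from index $l_{t+1}$ to index $m_t$ are the *overlaps* of that color. They are edge-disjoint.

The red ears and the edges of $P$ outside the red overlaps form a cycle $C_R$. One side of this cycle follows the odd-numbered ears, and the other follows the even-numbered ears. Define the blue cycle $C_B$ in the same way.

**A flow of value three.** Send one unit along $P$. For each color, send another unit forward along its ears and backward along its overlaps. The net flow is a digraph $F$ consisting of:

- all ears, directed forward;
- the edges of $P$ in no overlap, directed forward;
- the edges of $P$ in overlaps of both colors, directed backward.

Each arc carries one unit. No arc enters $a$ or leaves $b$.

**At most one arc enters each inner vertex $v_p$.** Let $e^-$ and $e^+$ be the edges of $P$ before and after $v_p$. There are three pairs of entering arcs to exclude.

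1. *An ear and $e^-$.* If an ear ends at $v_p$, then $e^-$ lies in an overlap and is not directed forward.
2. *Both $e^-$ and $e^+$.* Overlaps of both colors would start at $v_p$, so two ears would start there.
3. *An ear and $e^+$.* Say the ear is the red ear $E_t$. Since $e^+$ lies in a red overlap, $m_t=p=l_{t+2}$. No blue ear can also start at $v_p$, so the blue overlap containing $e^+$ starts earlier. Hence two blue ears cover $v_p$. Every other vertex covered by $E_{t+1}$ is covered by $E_t$ or $E_{t+2}$, and by a blue ear. Thus $E_{t+1}$ can be deleted, contrary to minimality.

**$F$ is acyclic.** A directed cycle would contain an ear. Choose one whose end $v_p$ has the largest index, and let $E$ be the next ear on the cycle, possibly the same one. Say $E$ runs from $v_l$ to $v_m$, so that $l<m\le p$. The cycle then runs backward along $P$ from $v_p$ to $v_l$.

Since no arc enters $a$, we have $l>0$, so $E$ has a predecessor in its color. That predecessor ends strictly between $v_l$ and $v_m$, at a vertex also entered by a backward edge. This was just excluded.

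**Completion.** It follows that $F$ consists of three internally disjoint $a$–$b$ paths $F_1,F_2,F_3$. Any two form a cycle, so their total weight is at most $\frac32c$.

Among $C_R,C_B,F_1,F_2,F_3$, each ear occurs twice. An edge of $P$ occurs three times if it lies in no overlap, and once otherwise. Their symmetric difference is therefore $P$, and none of them ends at an inner vertex of $P$. Lemma 2 gives $w(P)\le2c+\frac32c$. ∎

## Appendix B

We use two results of Alon and Schieber [16], each for fixed $t\ge2$.

- **(AS1)** In any tree with $N$ nodes, one can find in polynomial time $O(N\lambda(t,N))$ paths such that the nodes of every path are partitioned by at most $2t$ of them.
- **(AS2)** If every integer interval in $\{1,\dots,N\}$ is a union of at most $t$ members of a family of sets, then the family has $\Omega(N\lambda(t,N))$ members.

*Proof of Proposition 3.*

**Part 1.** Choose anchors as in Algorithm 1. For a block with two vertices, use its pair of anchors as a seed.

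For a larger block, take its Tutte decomposition tree and label each node by any vertex of its bag. For each vertex $u$ of the block, attach a leaf labeled $u$ to a node whose bag contains $u$. Apply (AS1) to this tree. For every selected path and every tree edge, make the anchors of its two end labels a seed. Over all blocks, this gives $O(k\lambda(t,k))$ seeds.

Let $x$ label a node on the tree path between the leaves of $u$ and $v$. We claim that

$$D(u,x)\le D(u,v)+\tfrac{11}2c. \tag{5}$$

This is immediate at the two leaves. At any other node, the bag $X$ meets every $u$–$v$ path, and some $q\in X$ satisfies $D(u,q)\le D(u,v)+c$. Indeed, take $q=v$ if $v\in X$. Otherwise, apply Lemma 6 to the component containing $v$, with $z=u$. Now (1), Lemma 5 and $\delta\le c$ give (5).

It follows that $L(p_u,p_x)\le D(u,v)+\frac{15}2c$. By the triangle inequality, every seed arising from a subpath of this tree path has value at most $2D(u,v)+15c$. At most $4t$ such seeds join $p_u$ to $p_v$.

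Along the route from $i$ to $j$, we obtain a chain of weight at most

$$I+4t\sum_s(2D_s+15c_s).$$

Here $\sum_sD_s\le L(i,j)$ and $\sum_sc_s\le4L(i,j)$, and (4) gives $I\le9L(i,j)$. The chain therefore has weight at most $(248t+9)L(i,j)$.

**Part 2.** Let $\mathcal S$ be $\kappa$-accurate. Put $g=2\kappa+2$ and $N=\lfloor n/g\rfloor$, and divide the first $gN$ columns into $N$ consecutive groups of size $g$. Associate each seed whose ends lie in these groups with the interval of groups that it spans.

Fix groups $p<q$. Let $s$ be the last column of group $p$, and let $s'$ be the first column of group $q$. Give weight 1 to the rungs outside columns $s,\dots,s'$, and weight 0 to every other line.

An $a_s$–$a_{s'}$ path that goes left of column $s$ must leave along one rail and return along the other, using exactly one rung there. The same holds to the right of column $s'$. Hence $L(a_s,a_{s'})\le2$. Since $\gamma\ge2(g-1)>2\kappa$, some chain of seeds joins these buses with weight at most $2\kappa$.

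The ladder has a cycle of weight 2, so Lemma 3 gives $L\ge1$ for all pairs of distinct buses. The chain thus uses at most $2\kappa$ seeds.

Every bus $z$ on the chain satisfies $L(a_s,z)\le2\kappa$. If $z$ lies $m$ columns to the left of column $s$, a zigzag path gives $L(a_s,z)\ge m-1$. Therefore $m\le g-1$, and $z$ lies in group $p$. The same argument applies on the right.

The chain consequently stays within groups $p,\dots,q$, and the intervals of its seeds have union exactly $\{p,\dots,q\}$. After the $N$ singletons are added, (AS2) gives $|\mathcal S|+N=\Omega(N\lambda(2\kappa,N))$. Since $\kappa$ is fixed, the result follows. ∎
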